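# Linear Bayesian MPC: Exact Worst-Case Growth of the Lipschitz Constant and a Regret Threshold under Input Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regret and safety bounds of Cautious Bayesian MPC depend on a Lipschitz constant of the closed-loop value function, whose known estimate can grow exponentially with the episode length $T$. This paper determines the worst-case growth of that constant, taken over a ball, for nominal shrinking-horizon MPC with linear dynamics, quadratic cost and polytopic input constraints. Let $a$ bound the norm of the system matrix in the metric of the state weight. The constant is bounded in $T$ for $a<a_*\approx0.8393$ and has the exact exponential rate $a(2-a^2)/(2\sqrt{1-a^2})$ for $a_*<a<1$. Up to factors $e^{O(T)}$, and in dimension $O(T)$, it grows as $T^{T/2}$ for $a=1$ and as $a^{T^2/2}$ for $a>1$. The lower bounds hold for every scalar disturbance with finite variance and no atom at zero. The threshold also governs learning: for bounded problem data and known costs, the Bayesian regret over $N$ episodes is $O((\sqrt{TN}+T)\log(TN))$ below $a_*$ and can be $\Omega(T\sqrt N)$ above it. Finally, one state constraint with an exact penalty can make the prior mean of the constant infinite for every $T\ge4$, however small $a>0$ is.

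## I. INTRODUCTION

Model predictive control (MPC) is a convenient policy class for learning under constraints, because it turns any model estimate into a feedback law. Bayesian MPC [2] draws this model from its posterior once per episode. Its analysis follows Osband and Van Roy [3] and converts prediction errors into regret through a Lipschitz constant $L_V$ of the closed-loop value function. Wabersich and Zeilinger [1] added tightened soft constraints, related the number of unsafe episodes to the regret, and estimated $L_V$ for linear MPC. Their estimate is a sum of terms proportional to $(\|A\|+\|B\|\bar K)^j$, where $j$ runs over the episode and $\bar K$ is a Lipschitz constant of the MPC law. It does not say whether this growth occurs, or at which rate.

In reinforcement learning, the exponential factor has been avoided by using the smoothing effect of nondegenerate Gaussian noise [4]–[6]. This does not cover disturbances that enter through few channels, which the model of [1] allows.

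In control, there are decaying perturbation bounds for optimal open-loop trajectories [7] and conditions under which a disturbed trajectory stays close to an undisturbed one [8]. The constant $L_V$ instead compares two trajectories under the same persistent disturbance. Contraction certificates for MPC [9] give sufficient conditions for such a comparison. On the negative side, Löfberg [10] realizes saturated linear systems by horizon-one MPC and shows that global stability is undecidable. The controllers considered here plan to the end of the episode and are optimal in the absence of disturbances.

*Contributions:* Section III-A gives an upper bound on $L_V$ that does not involve $B$, the input weight, the input constraints or the dimension. Section III-B shows that its growth is exact for input-constrained linear quadratic problems, including two superexponential regimes. Section III-C shows that the regret itself changes its dependence on $T$ at the same threshold. Section III-D shows that no bound uniform in $B$ survives the exact penalty used in [1]. The examples behind the lower bounds are described in Section IV, and the theorems are proved in the Appendix.

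### A. Preliminaries

*Notation:* Norms are Euclidean or spectral unless marked otherwise, and $\mathbf e_j$ is a coordinate vector. A function $f$ is *$\kappa$-regular* if $f-\frac12\|\cdot\|^2$ is convex and $f-\frac\kappa2\|\cdot\|^2$ is concave. It then has a $\kappa$-Lipschitz gradient.

We consider episodes $t=0,\dots,T-1$, with $T\ge2$, of the system
$$x(t+1)=Ax(t)+Bu(t)+w(t),\qquad u(t)\in\mathbb U. \tag{1}$$
Here $\mathbb U$ is a compact polytope containing $0$. The disturbances are i.i.d. with finite second moment, and $\sigma:=\mathbb E\|w\|$.

The stage cost, which is the negative of the reward in [1], is $q(x)+r(u)$. We assume $r(u)=\frac12u^\top Ru$ with $R\succ0$, and $q$ convex with $q\ge q(0)=0$. Soft state constraints with a constant tightening are included by eliminating the slack $\rho$ and adding its penalty to $q$.

An *LQ problem* is one with $q(x)=\frac12\|x\|^2$, so that only the inputs are constrained. A state weight $Q\succ0$ reduces to this case by a change of coordinates, and $\|A\|\le a$ then means $A^\top QA\preceq a^2Q$.

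## II. NOMINAL AND BAYESIAN MPC

### A. Closed-loop value function

We index all functions by the number of remaining stages. The optimal nominal cost satisfies $J_1=q$ and
$$J_{k+1}(x)=q(x)+\min_{u\in\mathbb U}\big[r(u)+J_k(Ax+Bu)\big]. \tag{2}$$
The shrinking-horizon MPC of [1] applies the unique minimizer $\bar u_k(x)$, and applies $u=0$ at the last stage. With $F_k(x):=Ax+B\bar u_k(x)$, its expected closed-loop cost satisfies $V_1=q$ and
$$V_{k+1}(x)=q(x)+r(\bar u_k(x))+\mathbb E\,V_k(F_k(x)+w). \tag{3}$$

Quadratic costs are not globally Lipschitz. We therefore study the best constant in [1, Assumption 1] on a ball:
$$L_T(\varrho):=\max_{1\le k<T}\ \sup_{\substack{x\ne x'\\ \|x\|,\|x'\|\le\varrho}}\frac{\mathbb E\,|V_k(x+w)-V_k(x'+w)|}{\|x-x'\|},\qquad L_T:=L_T(1). \tag{4}$$

### B. Reinforcement learning problem

The costs, constraints and disturbance law are known. The matrix $\Theta=[A\ B]$ is drawn from a prior. Initial states are i.i.d. and independent of $\Theta$.

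In episode $e$, Bayesian MPC samples $\Theta_e$ from the posterior and applies the MPC designed for $\Theta_e$. Let $V^{\Theta}_{\Theta'}$ be the expected episode cost of the MPC designed for $\Theta'$ on the plant $\Theta$. As in [1], the regret is
$$\mathrm{CR}(N):=\mathbb E\sum_{e=0}^{N-1}\big(V^{\Theta}_{\Theta_e}-V^{\Theta}_{\Theta}\big).$$

## III. ANALYSIS

### A. An upper bound independent of the actuators

We bound the closed-loop map directly, without a Lipschitz constant for the input.

**Theorem III.1.** *Let $\|A\|\le a$ and let $q$ be $\kappa_1$-regular. Define*
$$\kappa_k:=\kappa_1\sum_{j=0}^{k-1}a^{2j},\qquad \lambda_k:=a\,\frac{1+\kappa_k}{2\sqrt{\kappa_k}}.$$
*Then $F_k$ is $\lambda_k$-Lipschitz on $\mathbb R^n$, and*
$$L_T(\varrho)\le\kappa_T\Big(\varrho+\sigma+\sigma\max_{k<T}\sum_{j=1}^{k-1}\lambda_j\cdots\lambda_{k-1}\Big). \tag{5}$$

The theorem covers LQ problems, where $\kappa_1=1$. It also covers an additional purely quadratic penalty $c_2\|(A_xx-b_x)_+\|^2$ with $b_x\ge0$, where $\kappa_1=1+2c_2\|A_x\|^2$.

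For LQ problems with $a<1$, the factors $\lambda_k$ increase to
$$\lambda(a):=\frac{a(2-a^2)}{2\sqrt{1-a^2}}.$$
This function is increasing. The equation $\lambda(a)=1$ is equivalent to $(a^3+2a^2-2)(a^3-2a^2+2)=0$, so its solution in $(0,1)$ is given by
$$a_*^3+2a_*^2=2,\qquad a_*\approx0.8393.$$
For $a<a_*$ the closed loop is a contraction under every disturbance sequence, and
$$L_T(\varrho)\le\frac{1}{1-a^2}\Big(\varrho+\frac{\sigma}{1-\lambda(a)}\Big)\quad\text{for all }T. \tag{6}$$

### B. Matching lower bounds

Bound (5) multiplies worst-case factors over all time steps. This looks conservative, since the nominal cost $J_k$ is always $\kappa_k$-regular (Appendix A). Nevertheless, time-invariant problems attain the resulting growth.

Fix a real random variable $\omega$ with finite variance and $\mathbb P(\omega=0)=0$. It may be Gaussian, uniform or a random sign. Let $\mathcal L_T(a)$ be the supremum of $L_T$ over LQ problems of all dimensions with $\|A\|\le a$ in which the disturbance is a copy of $\omega$ acting on one state coordinate.

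**Theorem III.2.** *The following statements hold as $T\to\infty$.*

1. *If $a<a_*$, then $\mathcal L_T(a)$ is bounded.*
2. *If $a_*<a<1$, then $\mathcal L_T(a)^{1/T}\to\lambda(a)$. Moreover, for every $\lambda''\in(1,\lambda(a))$ there are a single LQ problem and a $c>0$ with $L_T\ge c(\lambda'')^T$ for all large $T$.*
3. *If $a=1$, then $\log\mathcal L_T(a)=\frac12T\log T+O(T)$.*
4. *If $a>1$, then $\log\mathcal L_T(a)=\frac12T^2\log a+O(T)$.*

*The examples have $R=\epsilon I$ and a symmetric polytope $\mathbb U$ with $0$ in its interior. In cases 3 and 4 their dimension is $O(T)$.*

For instance, $\lambda(0.9)\approx1.23$ and $\lambda(0.99)\approx3.58$. The exponential estimate of [1] therefore cannot be made subexponential even for contractive plants. For $a\ge1$, no estimate $C(a)^T$ holds uniformly over LQ problems.

### C. A threshold for the regret

A large Lipschitz constant need not cause large regret. The next result shows that $a_*$ matters for the algorithm as well as for its analysis.

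Call a learning problem *$(a,D)$-bounded* if it consists of LQ problems with zero-mean disturbances and, almost surely, $\|A\|\le a$, while $\|B\|$, $\|x(0)\|$, $\|w\|$, $\max_{u\in\mathbb U}\|u\|$ and the state and input dimensions are at most $D$.

**Theorem III.3.**

1. *If $a<a_*$, then every $(a,D)$-bounded problem satisfies*
$$\mathrm{CR}(N)\le C(a,D)\,\big(\sqrt{TN}+T\big)\log(TN).$$
2. *If $a_*<a<1$, there are $D,T_0,c>0$ with the following property. For all $T\ge T_0$ and $N\ge1$, some $(a,D)$-bounded problem satisfies*
$$\mathrm{CR}(N)\ge c\,T\sqrt N.$$
*Its only unknown is the sign of one entry of $B$.*

For $N=T$, the two bounds are $O(T\log T)$ and $\Omega(T^{3/2})$. Below the threshold the closed loop forgets each wrong decision. Above it, one wrong decision can cause a cost that persists throughout the episode.

### D. Exact penalties

The safety analysis of [1] uses the penalty $c_1\rho+c_2\rho^2$ with $c_1$ large. Its kink excludes it from Theorem III.1, and this exclusion is necessary.

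**Theorem III.4.** *Let $0<a\le1$ and let $\omega$ be as above. There are a constant $c>0$ and a system with four states, three inputs, $\|A\|\le a$, a strictly convex quadratic cost and one tightened affine state constraint, whose input matrix is affine in $\theta\in(0,1]$, such that the following hold for all $c_1\ge1$ and $c_2\ge0$.*

1. *From $x(0)=0$, the MPC with the true parameter satisfies the tightened constraint almost surely.*
2. *For $\theta\le a$ and $T\ge3$, the constant (4) satisfies*
$$L_T\ge c\,\theta\Big(\frac{a}{2\theta}\Big)^{T-2}.$$

*In particular, for every $T\ge4$, $L_T$ is unbounded in $\theta$ and has infinite mean under the uniform prior.*

Thus a finite $L_V$ for each parameter, as derived in [1, Section III-A], does not give a finite constant in the Bayesian regret and safety bounds. Replacing the supremum over parameters by the prior mean, as in [3], does not help.

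## IV. WORST-CASE EXAMPLES

### A. Actuators with a shared budget

All examples contain a *subsystem* with state $z$, inputs $u_i$ and convex state cost $q_z\ge q_z(0)=0$. The disturbance never reaches it. It only shares an input budget with further inputs $\xi_0,\dots,\xi_{M-1}$, which reject the disturbance.

Fix $M\ge1$ and $\eta\in(0,1]$, and put
$$\alpha:=\tfrac12\min\{a,1\},\quad g_j:=(\alpha\eta^2/4)^{j+1},\quad \tau_j:=g_j\alpha^{j+1}\eta/4,\quad\tau:=\tau_{M-1}.$$
The disturbance passes through a register $v$ and drives states $y$, both indexed by $0,\dots,M-1$:
$$v_0^+=\omega,\qquad v_j^+=\alpha v_{j-1}\ \ (j\ge1),\qquad y_j^+=\alpha v_j-g_j\xi_j. \tag{7}$$
This block of $A$ has norm at most $\sqrt2\alpha\le a$.

Given sets $S_0,\dots,S_{M-1}$ of subsystem inputs, the constraints are
$$\|\xi\|_1\le1,\qquad |u_i|+\sum_{j:\,i\notin S_j}|\xi_j|\le1\quad\text{for all }i. \tag{8}$$
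The stage cost is
$$\tfrac12\|v\|^2+\tfrac12\|y\|^2+q_z(z)+\tfrac\epsilon2(\|\xi\|^2+\|u\|^2),\qquad 0<\epsilon\le\tau.$$

The MPC predicts that the newest disturbance will travel down the register with nothing behind it. It therefore plans to saturate $\xi_l$ at prediction step $l$, which leaves the inputs in $S_l$ available at that step. In closed loop a new disturbance arrives each time, and only the inputs in $S_0$ are used. Lemma 1 makes this precise.

### B. A subsystem destabilized by replanning

For $\beta\ge1$ let
$$O:=\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad b:=\begin{pmatrix}\beta\\-1\end{pmatrix},\quad o:=\frac{1}{\sqrt{1+\beta^2}}\begin{pmatrix}\beta\\1\end{pmatrix},\quad G:=[\,b\ \ \mathbf e_2\,].$$
Note that $\|G^{-1}\|\le2$. Consider $z^+=aOz+bu_1+\mathbf e_2u_2$ with $S_0=\{1\}$, $S_1=\{2\}$ and all other $S_j$ empty.

The controller plans to remove the effect of $z_1^+$ with $u_2$ one step later, whereas the effect of $z_2^+$ persists. It thus assigns these coordinates the weights $1$ and $\kappa$, where $\kappa$ is a partial sum of $\sum_j a^{2j}$. Choose $\beta^2=\kappa$. Minimizing $(z_1^+)^2+\beta^2(z_2^+)^2$ with $u_2=0$ gives
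$$u_1=\frac a2\Big(z_1-\frac{z_2}{\beta}\Big),\qquad z^+=a\,\frac{1+\beta^2}{2\beta}\;oo^\top z. \tag{9}$$
This is the gain in Theorem III.1. The planned correction is postponed at every step, so the gain accumulates.

## V. CONCLUSION

For input-constrained LQ problems, the norm of the system matrix determines the worst-case growth of the Lipschitz constant used in Bayesian MPC. Below $a_*$ the constant does not depend on the episode length. Above $a_*$ it can grow at least exponentially, and the square-root dependence of the regret on $T$ is lost. With an exact penalty, no positive bound on $\|A\|$ gives a constant that is uniform in $B$.

Some questions remain open. At $a=a_*$, (5) gives $L_T=O(T)$, and we have no matching lower bound. Sharpness is proved only for $\kappa_1=1$, and the superexponential examples need growing dimension. The regret lower bound is polynomial in $T$, and we do not claim that it is the worst case.

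## APPENDIX: PROOFS

### A. Proof of Theorem III.1

*Regularity of $J_k$.* Suppose that $J_k$ is $\kappa_k$-regular, which holds for $k=1$. The function $f(x):=\min_{u\in\mathbb U}[r(u)+J_k(x+Bu)]$ is convex. Also, $f-\frac{\kappa_k}2\|\cdot\|^2$ is a pointwise minimum of concave functions and hence concave. Thus $J_{k+1}=q+f(A\,\cdot)$ is regular with constant $\kappa_1+a^2\kappa_k=\kappa_{k+1}$.

*The closed-loop map.* For two states $x,x'$ let
$$d:=F_k(x)-F_k(x'),\qquad\chi:=\nabla J_k(F_k(x))-\nabla J_k(F_k(x')).$$
Adding the two first-order optimality conditions in (2) gives $\chi^\top B(\bar u_k(x)-\bar u_k(x'))\le0$. Therefore $\chi^\top d\le a\|\chi\|\|x-x'\|$.

For a $\kappa_k$-regular function, [11, Theorem 2.1.12] gives the first inequality in
$$\chi^\top d\ge\frac{\kappa_k\|d\|^2+\|\chi\|^2}{1+\kappa_k}\ge\frac{2\sqrt{\kappa_k}}{1+\kappa_k}\|\chi\|\|d\|.$$
This is the nonlinear form of Kantorovich's inequality. Since $d\ne0$ implies $\chi\ne0$, we obtain $\|d\|\le\lambda_k\|x-x'\|$.

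*The value function.* Put $Z_k:=V_k-J_k$, so that $Z_1=0$. By (2) and (3),
$$Z_{k+1}(x)=\mathbb E\big[J_k(F_k(x)+w)-J_k(F_k(x))+Z_k(F_k(x)+w)\big].$$
The function $J_k(\cdot+w)-J_k$ is $\kappa_k\|w\|$-Lipschitz. Hence
$$\operatorname{Lip}Z_{k+1}\le\lambda_k(\kappa_k\sigma+\operatorname{Lip}Z_k).$$
Finally, $J_k\ge J_k(0)=0$ gives $\|\nabla J_k(x)\|\le\kappa_k\|x\|$, so $J_k$ contributes at most $\kappa_k(\varrho+\sigma)$ to (4). Iterating the recursion proves (5). ∎

### B. Two lemmas on the shared budget

Superscripts $(l)$ denote prediction steps. Up to terms that do not depend on the inputs, the MPC of Section IV-A with $k+1$ remaining stages minimizes
$$\sum_{l=0}^{k-1}\phi(v^{(l)},\xi^{(l)})+\Phi(\mathbf u) \tag{10}$$
subject to (8), where
$$\phi(v,\xi):=\tfrac12\sum_j(\alpha v_j-g_j\xi_j)^2+\tfrac\epsilon2\|\xi\|^2,\qquad \Phi(\mathbf u):=\sum_{l=0}^{k-1}\Big[\tfrac\epsilon2\|u^{(l)}\|^2+q_z(z^{(l+1)})\Big].$$
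If an additional bound $|u_1|\le\nu$ is imposed, we set $\Phi=\infty$ where it is violated.

We say that $v$ *selects* $j$ if
$$v_i=0\ \ (i<j),\qquad|v_j|\ge\eta\alpha^j,\qquad|v_i|\le\alpha^i/\eta\ \ (i>j).$$
If the current register selects $0$, then $v^{(l)}$ selects $l$ for $l<M$ and is zero for $l\ge M$. An entry $u_i^{(l)}$ is *blocked* if $v^{(l)}$ selects some $j$ with $i\notin S_j$.

**Lemma 1.** *Consider (10) for any sequence in which each $v^{(l)}$ is zero or selects an index. Let $\mathbf u^*$ vanish on the blocked entries, with $\|\mathbf u^*\|_\infty\le1$. Suppose that some $\gamma\in\partial\Phi(\mathbf u^*)$ vanishes on the unblocked entries and has $\|\gamma\|_1\le\tau$. Then the solution has $\mathbf u=\mathbf u^*$, and each $\xi^{(l)}$ minimizes $\phi(v^{(l)},\cdot)$ on $\|\xi\|_1\le1$. This minimizer is $0$ if $v^{(l)}=0$, and $\operatorname{sign}(v^{(l)}_j)\mathbf e_j$ if $v^{(l)}$ selects $j$.*

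*Proof.* Let $v$ select $j$ and put $\xi^*=\operatorname{sign}(v_j)\mathbf e_j$. At $\xi^*$,
$$-\operatorname{sign}(v_j)\,\partial_{\xi_j}\phi=g_j\alpha|v_j|-g_j^2-\epsilon\ge4\tau_j-\tau_j-\tau_j=2\tau_j.$$
The partial derivatives with $i<j$ vanish. Those with $i>j$ have modulus $g_i\alpha|v_i|\le\tau_j$. By convexity, every $\xi$ with $\|\xi\|_1\le1$ satisfies
$$\phi(v,\xi)-\phi(v,\xi^*)\ge2\tau_j(1-|\xi_j|)-\tau_j\sum_{i\ne j}|\xi_i|\ge\tau(1-|\xi_j|). \tag{11}$$

The claimed solution is feasible. Take any other feasible plan, and let $j_l$ be the index selected at step $l$. By (8), its blocked entries satisfy $|u_i^{(l)}|\le1-|\xi^{(l)}_{j_l}|$. Hence
$$\Phi(\mathbf u)-\Phi(\mathbf u^*)\ge\gamma^\top(\mathbf u-\mathbf u^*)\ge-\tau\sum_{l:\,v^{(l)}\ne0}\big(1-|\xi^{(l)}_{j_l}|\big).$$
Add (11) for these steps, and use $\phi(0,\xi)\ge\phi(0,0)$ for the others. This proves optimality, and strict convexity gives uniqueness. ∎

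Let $p:=\mathbb P(\eta\le|\omega|\le1/\eta)$. Since $\omega$ has no atom at zero, $p\to1$ as $\eta\to0$.

**Lemma 2.** *For every disturbance sequence, the closed-loop cost from $(v,y,z)$ exceeds the cost from $(v,y,0)$ by at least $\sum_tq_z(z(t))$.*

*In particular, let $0<\|z(1)\|\le1$. Suppose that $q_z(z(t))\ge\varrho^2/2$ for some $t\le T-1$ whenever the register selects $0$ at times $1,\dots,T-2$. Then*
$$L_T\ge p^{T-2}\,\frac{\varrho^2}{2\|z(1)\|}. \tag{12}$$

*Proof.* If $z=0$, then $\mathbf u=0$ minimizes $\Phi$ and is feasible with every $\|\xi\|_1\le1$. The subsystem thus stays at zero, and each applied $\xi(t)$ minimizes $\phi(v(t),\cdot)$. The register does not depend on the inputs. So no other trajectory from $(v,y)$ has a smaller cost in the variables $v,y,\xi$, which proves the first claim.

For (12), use (4) with $k=T-1$, $x=(0,0,z(1))$ and $x'=0$. The register selects $0$ at the stated times if $|\omega(0)|,\dots,|\omega(T-3)|$ all lie in $[\eta,1/\eta]$. ∎

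### C. Proof of Theorem III.2

Here $\kappa_1=1$. Case 1 is (6).

**Case 2.** Bound (5) gives $\mathcal L_T(a)=O(\lambda(a)^T)$. For the lower bound, fix $1<\lambda'<\lambda(a)$ and put $\beta^2=\kappa_M$. We use the subsystem with state $(z,h)\in\mathbb R^2\times\mathbb R^3$, cost $\frac12\|z\|^2+\frac12\|h\|^2$, and dynamics
$$z^+=aOz+bu_1+\mathbf e_2u_2+GG^\top o\,u_3,\qquad h^+=(\alpha h_2-u_3,\ \alpha h_3,\ 0). \tag{13}$$
Let $S_0=\{1\}$, $S_1=\{2\}$ and $S_j=\emptyset$ otherwise, and impose $|u_1|\le\nu$. The variables $h$ and $u_3$ are needed only in Appendix D. Define
$$\mathcal K:=\{z\ge0:\ \|z\|\le\nu\|b\|/(1-a)\}.$$

**Lemma 3.** *There is $c_0\in(0,1]$, depending only on $a$, such that the following holds if $M$ is large and then $\epsilon,\nu$ are small. If $k\ge M$, $v$ selects $0$, $h_2=h_3=0$ and $z\in\mathcal K$, then the successor under $F_k$ satisfies*
$$z^+\in\mathcal K,\qquad o^\top z^+\ge\min\{\lambda'\,o^\top z,\ c_0\nu\}.$$

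*Proof.* Implied constants depend only on $a$. We minimize $\Phi$ with the blocked entries set to zero, at first ignoring the bound $\nu$ at steps $l\ge M$.

*Steps $l\ge M$.* Here $h^{(M)}=0$ and the problem is unconstrained. The input $(u_1,u_2)=-G^{-1}aOz^{(M)}$ brings the state to zero. The optimal cost after the state cost at step $M$ is therefore a nonnegative quadratic form bounded by $2\epsilon\|z^{(M)}\|^2$. In particular, the optimal inputs at these steps have norm at most $2\|z^{(M)}\|$.

*Steps $1,\dots,M-1$.* No input acts at steps $2,\dots,M-1$, so the cost from $z^{(2)}$ has Hessian $\kappa_{M-1}I+O(\epsilon)$. Minimizing over $u_2^{(1)}$, the cost from $z^{(1)}$ has Hessian
$$\operatorname{diag}(1,\,1+a^2\kappa_{M-1})+O(\epsilon)=\operatorname{diag}(1,\beta^2)+O(\epsilon).$$

*Step $0$.* By (9), the unconstrained minimizer $\hat u_1=O(\|z\|)$ gives the successor $H_kz$, where $H_k=\lambda_Moo^\top+O(\epsilon)$ uniformly in $k$. The constrained minimizer is $\hat u_1$ clipped to $[-\nu,\nu]$. Hence $z^+$ lies on the segment between $aOz$ and $H_kz$. For small $\epsilon$ the entries of $H_k$ are positive, so $z^+\ge0$. Together with $\|z^+\|\le a\|z\|+\nu\|b\|$, this gives $z^+\in\mathcal K$.

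On the nonnegative quadrant, $\|z\|=O(o^\top z)$. Choose $M$ with $\lambda_M>\lambda'$. Without clipping, we then have $o^\top z^+\ge\lambda'o^\top z$ for small $\epsilon$. With clipping, $\nu<|\hat u_1|=O(\|z\|)$. Both $o^\top aOz$ and $o^\top H_kz$ are at least a positive constant times $\|z\|$, so $o^\top z^+\ge c_0\nu$.

*This plan is the MPC solution.* We have $\|z^{(M)}\|=O(a^M\nu)$, so the ignored bounds hold for large $M$. All predicted subsystem states and inputs are $O(\nu)$. Since $a<1$, each partial derivative of the smooth part of $\Phi$ is also $O(\nu)$. On unblocked entries these derivatives vanish, or are cancelled by the normal cone of the active bound at step $0$. There are at most $3M$ blocked entries. Lemma 1 therefore applies for small $\nu$. ∎

Given $\lambda''$, choose $\lambda'\in(\lambda'',\lambda(a))$ and then $\eta$ with $p\lambda'\ge\lambda''$. Fix $M,\epsilon,\nu$ by Lemma 3. None of these choices depends on $T$.

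For $T>M$, start from $h(1)=0$ and $z(1)=c_0\nu(\lambda')^{-(T-1-M)}o$. If the register always selects $0$, then $o^\top z\ge c_0\nu$ after the steps $k=T-2,\dots,M$. By (12),
$$L_T\ge\tfrac12c_0\nu\,p^{T-2}(\lambda')^{T-1-M}\ge c(\lambda'')^T.$$

**Cases 3 and 4.** Let $a\ge1$ and $\Lambda:=\lambda_1\cdots\lambda_{T-2}$. Since $\frac a2\sqrt{\kappa_k}\le\lambda_k\le a\sqrt{\kappa_k}$,
$$\log\Lambda=\begin{cases}\frac12T\log T+O(T),&a=1,\\[2pt] \frac12T^2\log a+O(T),&a>1.\end{cases}$$
All $\lambda_k$ are at least one, so (5) gives $\mathcal L_T(a)\le e^{O(T)}\Lambda$.

For the converse, fix $\eta$ with $p\ge\frac12$ and take $M=T$, so that $\tau\ge e^{-O(T)}$. Let $b_k,o_k$ be the vectors of Section IV-B for $\beta^2=\kappa_k$. The subsystem has blocks $z^{[1]},\dots,z^{[T-1]}\in\mathbb R^2$ with
$$(z^{[k]})^+=aOz^{[k+1]}+b_ku_{1,k}+\mathbf e_2u_{2,k},\qquad z^{[T]}:=0.$$
The set $S_0$ contains all $u_{1,k}$, the set $S_1$ contains all $u_{2,k}$, and the other sets are empty.

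Suppose that $k+1$ stages remain, the register selects $0$, and only block $k+1$ is nonzero. Minimize $\Phi$ with the blocked entries set to zero. The problem separates according to the sum of block index and prediction step, so only $u_{1,k}^{(0)}$ and $u_{2,k-1}^{(1)}$ can be nonzero. For $\epsilon=0$ the minimizer is still unique, and the cost from the next state has Hessian $\operatorname{diag}(1,\kappa_k)$. By (9), the next state lies in block $k$ and equals $\lambda_ko_ko_k^\top z^{[k+1]}$.

The angles between consecutive vectors $o_k$ sum to at most $\pi/4$, so $\prod_ko_k^\top o_{k+1}\ge1/\sqrt2$. The composition of these maps for $k=T-2,\dots,1$ thus amplifies $o_{T-2}$ by at least $\Lambda/\sqrt2$. By continuity, we can fix $\epsilon\in(0,\tau]$ for which the amplification is at least $\Lambda/2$.

Comparison with the zero input shows that the predicted states have norm at most $\sqrt{\kappa_T}\|z\|$. The planned inputs and $\|\nabla\Phi\|_1$ are then at most $e^{O(T)}\|z\|$, independently of $\epsilon$. Hence there is $\varrho$ with $e^{-O(T)}\le\varrho\le\frac12$ such that Lemma 1 applies whenever $\|z\|\le\varrho$.

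Start at time $1$ with $z^{[T-1]}=(2\varrho/\Lambda)\,o_{T-2}$ and all other blocks zero. If the register always selects $0$, the norm of $z$ must reach $\varrho$: otherwise the linear maps above would apply at every step and give a final norm of at least $\varrho$. By (12),
$$L_T\ge2^{-T}\varrho\Lambda\ge e^{-O(T)}\Lambda. \qquad∎$$

### D. Proof of Theorem III.3

**Part 1.** We combine (6) with the posterior sampling argument of [3]. Constants $C$ depend only on $a$ and $D$.

The states and the regressors $\psi_{e,t}:=(x(t),u(t))$ are bounded by $C$, and so are their images under $\Theta$ and $\Theta_e$. Since $\Theta_e$ and $\Theta$ have the same law, $\mathbb EV^\Theta_\Theta=\mathbb EV^{\Theta_e}_{\Theta_e}$. Telescoping (3) for the sampled model along the true trajectory, and using (6), gives
$$\mathrm{CR}(N)\le C\,\mathbb E\sum_{e<N}\sum_{t\le T-2}\|(\Theta-\Theta_e)\psi_{e,t}\|. \tag{14}$$

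Let $\Sigma_e:=I+\sum_{e'<e}\sum_{t\le T-2}\psi_{e',t}\psi_{e',t}^\top$. We use [12, Theorem 2]: for a regression vector of norm at most $S$ and conditionally $D$-sub-Gaussian noise, with probability $1-\delta$ the ridge estimate has, for all $e$, an error in the $\Sigma_e$-norm of at most
$$S+D\sqrt{\log\det\Sigma_e+2\log(1/\delta)}.$$
Apply this to each of the $n$ rows of $\Theta$ with $\delta=1/(nTN)$, noting that $\log\det\Sigma_N\le C\log(TN)$. Given the data, $\Theta_e$ has the law of $\Theta$. So for each $e$, except with probability $2/(TN)$,
$$\|(\Theta-\Theta_e)\psi\|^2\le C\log(TN)\,\psi^\top\Sigma_e^{-1}\psi\quad\text{for all }\psi.$$
The exceptional events contribute at most $C$ to (14).

Put $\varsigma_e:=\sum_t\psi_{e,t}^\top\Sigma_e^{-1}\psi_{e,t}$. From $\det\Sigma_{e+1}\ge(1+\varsigma_e)\det\Sigma_e$ we get $\sum_e\min\{1,\varsigma_e\}\le C\log(TN)$. The episodes with $\varsigma_e>1$ thus contribute at most $CT\log(TN)$. By the Cauchy–Schwarz inequality, the others contribute at most $C\sqrt{TN}\log(TN)$.

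**Part 2.** We use a two-point argument with an unknown actuator sign, a device used for the linear quadratic regulator in [13].

Take the system of Lemma 3 with $\eta=\frac14$. Let $\omega$ have density $f(\omega)=\sin^2(\pi\omega)$ on $1\le|\omega|\le2$. Add a state $s$ with weight $1$ and an input $u_4$ with weight $\epsilon$. This input is subject only to $|u_4|\le\Delta$, where
$$K:=\lceil4\sqrt N\rceil,\qquad\Delta:=1/(2K)\le1/8.$$
Replace the first equation of (7) by
$$v_0^+=\alpha s+\theta u_4+\omega,\qquad s^+=0,$$
with $\theta$ uniform on $\{-1,1\}$.

The initial state has $\alpha s=d\in[\frac12,\frac32]$, $h_3=\bar h$, and all other entries zero. Here $0<\bar h\le\min\{\tau,\nu\sqrt\epsilon\}$ is a small constant, and $d$ is chosen in Step 4. All bounds on these data are independent of $T$ and $N$.

*Step 1: The input $u_4$ is used only at time $0$.* If $s=0$, the planned values of $u_4$ affect only the entries $v_j^{(l)}$ and $y_j^{(l+1)}$ with $j<l$. Setting $u_4\equiv0$ and $\xi_j^{(l)}=0$ for $j<l$ preserves feasibility, makes these entries zero and changes no others. Thus from time $1$ on, both possible controllers coincide with the MPC of Appendix C, and $\theta$ has no effect.

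*Step 2: The decision at time $0$.* Let $\theta'$ be the sampled sign. Fix $u_4^{(0)}$ and put $d':=d+\theta'u_4^{(0)}\ge\frac14$. Then $v^{(0)}=0$, and $v^{(1)}=d'\mathbf e_0$ selects $0$.

At $\mathbf u=0$ the only nonzero partial derivative of $\Phi$ is $-\alpha^2\bar h$, in the blocked entry $u_3^{(1)}$. By Lemma 1, the subsystem inputs vanish. Up to a constant, and for $T\ge M+2$, the optimal cost is
$$\tfrac\epsilon2(u_4^{(0)})^2+\tfrac12\sum_{j<M}\big[(\alpha^jd')^2+(\alpha^{j+1}d'-g_j)^2\big].$$
The second term has derivative at least $d'\ge\frac14>\epsilon\Delta$ in $d'$. Hence $u_4(0)=-\theta'\Delta$. The only nonzero state entries at time $1$ are
$$v_0=d-\theta\theta'\Delta+\omega,\qquad h_2=\alpha\bar h.$$

Let $W(d)$ be the expected cost from time $1$ for such a state with $v_0=d+\omega$. This function does not depend on $\Delta$. The regret of an episode is zero if $\theta'=\theta$, and equals $W(d+\Delta)-W(d-\Delta)$ otherwise.

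*Step 3: For large $T$, $W(\frac32)-W(\frac12)\ge c'T$ with $c'>0$.* Let $W_0$ be defined like $W$, but with $h=0$. The value of $d$ stays in the register for only $M$ steps, so $W_0(\frac32)-W_0(\frac12)=O(1)$.

For $d=\frac12$ the register always selects $0$. Lemma 1 gives $u=0$ at all times, so $W(\frac12)=W_0(\frac12)+O(1)$.

For $d=\frac32$, first consider the state at time $1$ with $v_0=0$. No entry is blocked. Comparison with the zero input bounds the unconstrained minimizer of $\Phi$ in norm by $\bar h/\sqrt\epsilon\le\nu$, so it is the MPC plan. As in the proof of Lemma 3, the cost from the next state is $\frac12z^\top Pz+\frac12h_1^2$ with $P=I+O(\epsilon)$. The first-order conditions for the current input give
$$(\epsilon I+GG^\top P)z^+=\epsilon\,GG^\top o\,u_3,\qquad(1+\epsilon)u_3+o^\top GG^\top Pz^+=\alpha^2\bar h.$$
Thus $z^+=\epsilon\alpha^2\bar h\,(o+O(\epsilon))$, uniformly in $T$. For small $\epsilon$ and $\bar h$, this point lies in a compact subset of the interior of $\mathcal K$ that is independent of $T$.

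By Theorem III.1 the successor is $\lambda(a)$-Lipschitz in $v_0$. Hence the same conclusion holds for $|v_0|\le\eta_0$, with some $\eta_0>0$ independent of $T$. The event $|\frac32+\omega|\le\eta_0$ has positive probability. On this event the register selects $0$ at all later times. Lemma 3 then gives $\|z(t)\|\ge c_0\nu$ for all but $O(1)$ times $t$. By Lemma 2, $W(\frac32)-W_0(\frac32)=\Omega(T)$, which proves the claim.

*Step 4: Choice of $d$.* Divide $[\frac12,\frac32]$ into $K$ intervals of length $2\Delta$. By Step 3, one of them has a midpoint $d$ with
$$W(d+\Delta)-W(d-\Delta)\ge c'T/K.$$

*Step 5: The sign remains uncertain.* Given the history and $\theta'$, the laws of an episode under $\theta=\pm1$ differ only through a shift of $v_0(1)$ by $2\Delta$. The function $\sqrt f$ is Lipschitz, and $\int((\sqrt f)')^2=\pi^2$. The Hellinger affinity of one episode is therefore at least $1-2\pi^2\Delta^2$.

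The laws $P_\pm$ of the first $e\le N$ episodes consequently have affinity at least $1-2\pi^2N\Delta^2\ge\frac23$. Le Cam's inequality gives
$$\int\min\{dP_+,dP_-\}\ge\tfrac12\Big(\int\sqrt{dP_+\,dP_-}\Big)^2\ge\tfrac29.$$
So in every episode $\theta'\ne\theta$ with probability at least $\frac19$. Since $K\le5\sqrt N$,
$$\mathrm{CR}(N)\ge\frac N9\cdot\frac{c'T}{K}\ge\frac{c'}{45}\,T\sqrt N. \qquad∎$$

### E. Proof of Theorem III.4

Holding an output on a constraint is known to be able to excite unstable zero dynamics [14]. Here the shared budget keeps the controller in that mode, although each plan leaves it after one step.

Use Section IV-A with $M=1$, $S_0=\{1\}$, $\epsilon=\tau$, and $\eta$ such that $p\ge\frac12$. The subsystem is
$$z^+=aOz+G_\theta u,\qquad G_\theta:=\begin{pmatrix}1&0\\-\theta&1\end{pmatrix},\qquad\|G_\theta^{-1}\|\le2.$$
The state constraint $z_2\le\delta$, for any $\delta\in(0,1]$, is tightened to $z_2\le0$. Including the penalty, the state cost is
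$$q_z(z)=\tfrac12\|z\|^2-\tfrac12z_2+c_1(z_2)_++c_2(z_2)_+^2.$$
Since $c_1\ge1$,
$$q_z(z)\ge\tfrac12\|z\|^2,\qquad\partial q_z(\zeta,0)\supseteq\{\zeta\}\times[-\tfrac12,\tfrac12]. \tag{15}$$
By the proof of Lemma 2, the subsystem stays at zero when started there. This proves statement 1.

Now let $v$ select $0$, let $z=(\zeta,0)$, and suppose that $\zeta':=a\zeta/\theta\in[0,\theta\tau/6]$. We claim that $z^+=(\zeta',0)$ for every $k\ge1$.

Minimize $\sum_{l<k}\big[\frac\epsilon2\|u^{(l)}\|^2+\frac12(z_1^{(l+1)})^2\big]$ subject to $u_2^{(0)}=0$ and $z_2^{(l)}=0$ for $l=1,\dots,k$. These constraints force $u^{(0)}=z^{(1)}=(\zeta',0)$. The input $u^{(1)}=(0,-a\zeta')$ would bring the state to zero. Comparison with it shows that the minimizer has $\|u^{(l)}\|\le\zeta'\le1$ for all $l$.

Let $\mu_l$ be Lagrange multipliers of the constraints $z_2^{(l)}=0$. Define
$$\chi^{(k+1)}=0,\qquad\chi^{(l)}=(z_1^{(l)},\mu_l)+aO\chi^{(l+1)},\qquad\gamma^{(l)}=\epsilon u^{(l)}+G_\theta^\top\chi^{(l+1)}.$$
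By optimality, $\gamma$ vanishes except in the blocked entry $\gamma_2^{(0)}=\chi_2^{(1)}$. This gives $\|\chi^{(l)}\|\le2\zeta'$ for $l\ge2$, and then $|\chi_1^{(1)}|\le3\zeta'$.

The equation $\gamma_1^{(0)}=\epsilon\zeta'+\chi_1^{(1)}-\theta\chi_2^{(1)}=0$ gives $|\chi_2^{(1)}|\le4\zeta'/\theta$. Therefore
$$\|\gamma\|_1\le\tau,\qquad|\mu_l|\le6\zeta'/\theta\le\tau\le\tfrac12.$$
By (15), $\gamma$ is a subgradient of $\Phi$ at this plan, and Lemma 1 proves the claim.

For $\theta\le a$, put $\varrho=\theta\tau/6$ and start from $z(1)=(\varrho(\theta/a)^{T-2},0)$. If the register always selects $0$, the claim gives $z(T-1)=(\varrho,0)$. By (12) and (15),
$$L_T\ge\frac{\tau\theta}{12}\Big(\frac{a}{2\theta}\Big)^{T-2}.$$
The right-hand side is a positive multiple of $\theta^{3-T}$. For $T\ge4$ it is unbounded and not integrable at $\theta=0$. ∎
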